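\documentclass[11pt,a4paper]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\supp}{\operatorname{supp}}

\title{Necessary and Sufficient Null-Space Conditions for\\
Uniform Recovery by $\ell_1/\ell_2$ Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The matrices for which $\ell_1/\ell_2$ minimization recovers every
$s$-sparse signal are characterized, both for local and for global
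recovery. Like the null-space property for $\ell_1$ minimization, the
conditions do not involve the signal and depend only on the sorted
magnitudes of the null-space vectors. They replace the sufficient
conditions of Liu and Lin by necessary and sufficient ones. The main
step is a structure theorem: along a sorted null-space vector in
$\R^n$, a worst signal has one of at most $(s+1)n$ explicit sign
patterns. Its amplitudes are then eliminated by convex duality.
Uniform robustness to noise is characterized as well, and uniform
recovery is shown to be decidable in polynomial time for matrices of
bounded nullity, with $s$ part of the input. An example shows that
uniform global recovery can hold when the $\ell_1$ null-space property
fails, and that it need not be uniformly robust.
\end{abstract}

\section{Introduction}
Sparse recovery asks when a vector with few nonzero entries can be
identified from fewer linear measurements than unknowns. Minimizing the
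number of nonzero entries is computationally hard, so a surrogate
objective is used instead. For the $\ell_1$ norm, the matrices that
recover all $s$-sparse signals are known exactly. They are those with
the null-space property (NSP), which requires
$\norm{d_{T^c}}_1>\norm{d_T}_1$ for all nonzero null-space vectors $d$
and all $|T|\le s$ \cite{GN,FR}. This condition does not mention the
signal, and for each $d$ it can be read off from the sorted magnitudes
of $d$. The present paper gives criteria with the same two features
for the $\ell_1/\ell_2$ ratio.

Let $A\in\R^{m\times n}$ be nonzero and let $2\le s\le n$. For a signal
$x^*$ with $Ax^*\ne0$, the problem under study is
\begin{equation}\label{Eq_ratio}
 \min_{x\in\R^n}\ \Phi(x):=\frac{\norm x_1}{\norm x_2}
 \quad\text{subject to}\quad Ax=Ax^*.
\end{equation}
Following \cite{LL}, $A$ provides \emph{uniform global exact recovery}
of order $s$ if every $x^*$ with $\norm{x^*}_0\le s$ and $Ax^*\ne0$ is
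the unique global minimizer of \eqref{Eq_ratio}. It provides
\emph{uniform local exact recovery} if every such $x^*$ is a strict
local minimizer.

Null-space conditions for concave nonseparable penalties were developed
by Tran and Webster \cite{TW}, and Bi and Tang \cite{BT} characterized
recovery by $\ell_1-\ell_2$ minimization. Neither theory covers the
ratio, whose analysis began with nonnegative signals \cite{YEX}.
Uniform local recovery has been derived from inequalities
$\norm{d_{T^c}}_1>c\norm{d_T}_1$. Rahimi et al.\ \cite{RWDL} obtained
$c=s+1$, Xu et al.\ \cite{XNTW} obtained $c=\sqrt s+2$ for $s>6$, and
Yu and Huang \cite{YH} obtained $c=(\sqrt s+3)/2$. Uniform global
recovery was derived in \cite{XNTW,ZY,YH} from the bound
$\Phi(d)>3\sqrt s$ on the null space.

The closest earlier work is that of Liu and Lin \cite{LL}. They
characterize recovery of a fixed signal and deduce that the conditions
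\begin{equation}\label{Eq_old}
 \norm{d_{T^c}}_1>c_s\norm{d_T}_1
 \qquad\text{and}\qquad
 \norm{d_{T^c}}_1>\sqrt s\,\norm d_2,
\end{equation}
with $c_s=\max\{1,(\sqrt s-1)/2\}$, suffice for uniform local and
uniform global recovery, respectively
\cite[Theorems 4.2 and 4.10]{LL}. The second follows from
$\Phi(d)>2\sqrt s$.

None of these uniform conditions is necessary. Equivalent formulations
of recovery appear in \cite{XNTW,ZY} and
\cite[Lemmas 4.1 and 4.9]{LL}, but they compare objective values or
derivatives at every sparse signal. Even for a single null-space
vector, this leaves $2^s\binom ns$ signed supports, each with a
nonconvex problem in $s$ amplitudes.

The main results remove the signal from these formulations without any
loss. Theorem~\ref{Th_local} characterizes uniform local recovery by
$s+1$ inequalities for each sorted null-space vector.
Theorem~\ref{Th_global} characterizes uniform global recovery by fewer
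than $n$ comparisons of ratios and at most $(s+1)n$ explicit
inequalities in two scalar parameters. Proposition~\ref{Prop_stable}
identifies the one further inequality needed for uniform robustness to
noise. Corollary~\ref{Cor_poly} gives a polynomial-time test for
matrices of bounded nullity.

Section~\ref{Sec_gap} studies a gap function that measures the failure
of recovery. Section~\ref{Sec_extremal} determines the sign patterns of
its maximizers. Section~\ref{Sec_uniform} contains the recovery
theorems, their consequences, and examples.

\section{Variational Properties of the Recovery Gap}\label{Sec_gap}
Let $\cS$ be the set of nonzero vectors in $\R^n$ with at most $s$
nonzero entries. The vector $x_T$ agrees with $x$ on $T$ and vanishes
elsewhere, $|x|$ is taken componentwise, and $t_+=\max\{t,0\}$. The
\emph{profile} of $d\ne0$ is the nonincreasing rearrangement $a$ of
$|d|$. For a profile $a$, put
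\[
 N=\norm a_0,\qquad L(a)=\sum_{i>s}a_i .
\]
When $N>s$, a \emph{window} is a set of $s$ consecutive indices in
$\{1,\ldots,N\}$, and $\Sigma\subseteq\{0,\pm1\}^n$ denotes the set of
sign patterns
\begin{equation}\label{Eq_patterns}
\begin{aligned}
 &(+^j,\,0^k,\,-^{s-j},\,0,\ldots,0), &&0\le j\le s,\quad 0\le k\le N-s,\\
 &(-^j,\,+,\,-^{s-1-j},\,0,\ldots,0), &&0\le j\le s-1.
\end{aligned}
\end{equation}
Here exponents denote repetition. There are at most $(s+1)N$ such
patterns.

For $x\in\cS$, write $S=\supp(x)$, $\sigma=\sgn(x)$, and
$w=\norm x_1|x|/\norm x_2^2$. Define
\begin{align}
 J_d(x)&:=\Phi(x)\norm{x+d}_2-\norm{x+d}_1,\label{Eq_J}\\
 E_d(x)&:=-\norm x_2\,\Phi'(x;d)
 =\sum_{i\in S}\sigma_id_i(w_i-1)-\norm{d_{S^c}}_1.\label{Eq_E}
\end{align}
Up to sign, $J_d$ is the auxiliary function used in \cite{ZYP,LL}. The
formula for the directional derivative is \cite[Lemma 2.3]{LL}; see
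also \cite[Remark 3.5]{XNTW}. One further result is taken from
\cite[Theorem 3.4 and Proposition 3.7]{LL}: \emph{if $Ax\ne0$, then $x$
is a strict local minimizer of $\Phi$ on $x+\ker(A)$ if and only if
$\Phi'(x;d)>0$ for all nonzero $d\in\ker(A)$.}

\begin{lemma}\label{Lem_reduction}
The matrix $A$ provides uniform local (respectively, global) exact
recovery if and only if $E_d<0$ (respectively, $J_d<0$) on $\cS$ for
every nonzero $d\in\ker(A)$. Either inequality forces $\norm d_0>s$.
\end{lemma}
\begin{proof}
If $d\in\cS$, then $E_d(-d)=J_d(-d)=0$, which proves the last
assertion. If $\ker(A)\cap\cS=\emptyset$, both equivalences follow from
the definitions and the result just quoted.

It remains to show that local recovery fails when some $d\in\cS$ lies
in $\ker(A)$. There is a set $S$ of at most $s$ columns that are
linearly dependent and not all zero. Indeed, take $\supp(d)$ if it
contains a nonzero column, and otherwise take one zero and one nonzero
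column. Some $x$ with support $S$ has $Ax\ne0$, and some nonzero
$h\in\ker(A)$ is supported in $S$. Since $E_{-h}(x)=-E_h(x)$, the
signal $x$ is not a strict local minimizer.
\end{proof}

Both functions are invariant under a simultaneous signed permutation of
$x$ and $d$. Hence $d$ may always be replaced by its profile.

\subsection{The Worst Directional Derivative}
For a profile $a$, define $\ell_0(a)=\sum_{i<s}a_i$ and
\begin{equation}\label{Eq_ell}
 \ell_j(a)=\min_{t>0}\left\{\sum_{i\le j}\frac{(a_i-t)^2}{4t}
 +\sum_{j<i\le s}\Bigl(a_i+\frac{(t-a_i)_+^2}{4t}\Bigr)\right\},
 \qquad 1\le j\le s.
\end{equation}
Put $\ell(a)=\max_{0\le j\le s}\ell_j(a)$. Let
$\rho=(s^{-1}\sum_{i\le s}a_i^2)^{1/2}$, and let $j^*\ge1$ be the number
of indices $i\le s$ with $a_i\ge\rho$.

\begin{proposition}\label{Prop_local}
Let $N>s$. Then $\sup_{\cS}E_a=\ell(a)-L(a)$, and the supremum is
attained if and only if $\ell(a)=\ell_{j^*}(a)$. Its value is unchanged
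if $x$ is required to satisfy $\sgn(x)\in\Sigma$ and $\ip xa>0$.
\end{proposition}
\begin{proof}
Let $\cW=\{w\in\R^s_+\setminus\{0\}:\sum_iw_i=\sum_iw_i^2\}$. Every
$w\in\cW$ has an entry that is at least one, so $\cW$ is compact. Its
positive points are dense, because
$v\mapsto\norm v_1v/\norm v_2^2$ is a continuous retraction of
$\R^s_+\setminus\{0\}$ onto $\cW$. For $\sigma\in\{\pm1\}^s$, set
\[
 F_\sigma(w)=\sum_{i\le s}\sigma_ia_i(w_i-1),\qquad
 F(w)=\max_\sigma F_\sigma(w)=\sum_{i\le s}a_i|w_i-1|.
\]
By \eqref{Eq_E},
$E_a(x)+\norm a_1\le\sum_{i\in S}a_i(1+|w_i-1|)$. Move the entries
$w_i$, $i\in S$, to the first positions, keeping their order, and pad
with zeros. This gives $w\in\cW$ with $E_a(x)\le F(w)-L(a)$, and the
inequality is strict if $|S|<s$. Conversely, for positive $w\in\cW$,
\begin{equation}\label{Eq_realize}
 x=(\sigma_1w_1,\ldots,\sigma_sw_s,0,\ldots,0)
 \quad\text{satisfies}\quad E_a(x)=F_\sigma(w)-L(a).
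\end{equation}
Thus $\sup E_a=\max_{\cW}F-L(a)$, with attainment exactly when $F$ has
a positive maximizer.

Suppose that $\sigma$ has a positive entry. For $t>0$ and $w\in\cW$,
\[
 F_\sigma(w)=\sum_{i\le s}\bigl[(\sigma_ia_i+t)w_i-tw_i^2-\sigma_ia_i\bigr]
 \le\sum_{i\le s}\Bigl[\frac{(\sigma_ia_i+t)_+^2}{4t}-\sigma_ia_i\Bigr]
 =:G_\sigma(t),
\]
with equality if and only if
\begin{equation}\label{Eq_KKT}
 w_i=(\sigma_ia_i+t)_+/(2t)\qquad(i\le s).
\end{equation}
The function $G_\sigma$ tends to $+\infty$ at both ends of
$(0,\infty)$, and $G_\sigma'(t)=\sum_i(w_i-w_i^2)$ for the vector
\eqref{Eq_KKT}. At a minimizer $t$, this vector therefore lies in $\cW$
and is the unique maximizer of $F_\sigma$. With $W=\sum_iw_i$, it
satisfies
\begin{equation}\label{Eq_positive}
 \sum_{i\le s}\sigma_ia_iw_i=t\sum_{i\le s}w_i(2w_i-1)=tW>0.
\end{equation}
For $\sigma=(+^j,-^{s-j})$ this gives $\max F_\sigma=\ell_j(a)$. For
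$\sigma=(-^{s-1},+)$ and $w=(0,\ldots,0,1)$, one has
$F_\sigma(w)=\ell_0(a)$ and $\sum_i\sigma_ia_iw_i>0$. By density and
\eqref{Eq_realize}, every value $\ell_j(a)-L(a)$ is approached by
signals with $\sgn(x)\in\Sigma$ and $\ip xa>0$.

To prove $\max F\le\ell(a)$, let $w$ maximize $F$. By the rearrangement
inequality, $|w_i-1|$ may be assumed nonincreasing, with entries
$w_i\ge1$ listed first among ties. Let $P=\{i:w_i\ge1\}$, and let
$\sigma$ be positive exactly on $P$. Then $w$ maximizes $F_\sigma$, so
\eqref{Eq_KKT} and \eqref{Eq_positive} hold. Put
$u=w_k=\min_{i\in P}w_i$.

If $u\ge2$, then $P=\{1,\ldots,j\}$ for some $j$, and
$F(w)=\ell_j(a)$. If $u<2$ and $|P|=1$, then $W\ge u^2$ gives
\[
 F(w)=\sum_{i\le s}a_i-a_k(2-u)-\sum_{i\ne k}a_iw_i
 \le\sum_{i\le s}a_i-a_s(2-2u+W)\le\ell_0(a).
\]
If $u<2$ and $|P|\ge2$, then $W\ge2u^2$, so
$\sum_{i\ne k}\sigma_ia_iw_i=t(W-2u^2+u)>0$. Replace $w_k$ by zero and
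multiply the other entries by $(W-u)/(W-u^2)\ge1$. The resulting
$w'\in\cW$ has $F(w')\ge F(w)+a_k(2-u)$, which is impossible. Hence
$\max F=\ell(a)$.

Finally, let $w$ be any positive maximizer, with $\sigma$ defined as
above. Then \eqref{Eq_KKT} reads $2w_i-1=\sigma_ia_i/t$. Since
$\sum_i(2w_i-1)^2=s$, it follows that $t=\rho$ and that $w_i\ge1$
exactly when $a_i\ge\rho$. Thus $\ell(a)=\ell_{j^*}(a)$. Conversely,
for $t=\rho$ and $\sigma=(+^{j^*},-^{s-j^*})$, formula \eqref{Eq_KKT}
defines a positive point of $\cW$ at which $F_\sigma=\ell_{j^*}(a)$.
\end{proof}

\subsection{Duality at a Fixed Ratio of Norms}
With $\lambda=\norm{x+a}_2/\norm x_2$ and $\sigma=\sgn(x)$, one has
\begin{equation}\label{Eq_lambda}
 J_a(x)=\lambda\ip\sigma x-\norm{x+a}_1.
\end{equation}
Fixing $\sigma$ and $\lambda>1$ therefore leads to a convex problem.
For $t>0$ and $v\ge0$, define
\begin{equation}\label{Eq_psi}
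 \psi_{\lambda,t}(v)=
 \begin{cases}
 t^2-v^2,& v\le t/\lambda,\\[1mm]
 (\lambda t-v)^2/(\lambda^2-1),& v\ge t/\lambda.
 \end{cases}
\end{equation}
This function decreases strictly from $t^2$ to $0$ on $[0,\lambda t]$.
The second expression exceeds the first by
$(t-\lambda v)^2/(\lambda^2-1)$, so it bounds $\psi_{\lambda,t}$ from
above for every $v$.

\begin{lemma}\label{Lem_dual}
Let $a$ be a profile, let $\lambda>1$, and let $\sigma\in\{0,\pm1\}^n$
have support $S\ne\emptyset$. The number
\[
 \mu=\max\{\lambda\ip\sigma x-\norm{x+a}_1:
 \supp(x)\subseteq S,\ \lambda\norm x_2\le\norm{x+a}_2\}
\]
is negative if and only if some $t>0$ satisfies
\begin{equation}\label{Eq_dual}
 \sum_{i\in S}\psi_{\lambda,t}\bigl(|t+\lambda\sigma_ia_i|\bigr)
 <\sum_{i\notin S}a_i(2t-a_i).
\end{equation}
\end{lemma}
\begin{proof}
The function $\lambda^2\norm x_2^2-\norm{x+a}_2^2$ is a strictly convex
quadratic that is negative at zero. The objective is concave, so
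Lagrange duality holds by Slater's condition. The multiplier is
positive, because the objective is unbounded along $\sigma$. Writing it
as $1/(2t)$ gives
\[
 \mu=\min_{t>0}\frac1{2t}\max_{\supp(x)\subseteq S}
 \bigl\{2t\lambda\ip\sigma x-2t\norm{x+a}_1
 +\norm{x+a}_2^2-\lambda^2\norm x_2^2\bigr\}.
\]
The inner problem is separable. An index $i\notin S$ contributes
$-a_i(2t-a_i)$. For $i\in S$, put $z=\sigma_i(x_i+a_i)$ and
$v=t+\lambda\sigma_ia_i$. The contribution is then
\[
 \max_{z\in\R}\{t^2-v^2+2\lambda vz-2t|z|-(\lambda^2-1)z^2\}
 =t^2-v^2+\frac{(\lambda|v|-t)_+^2}{\lambda^2-1}
 =\psi_{\lambda,t}(|v|).\qedhere
\]
\end{proof}

\section{Extremal Signals at a Fixed Null-Space Vector}\label{Sec_extremal}
Fix a profile $a$ with $N>s$, and write $J=J_a$ and
$\Lambda(a)=\sup_{\cS}J$. Lemma~\ref{Lem_dual} leaves exponentially
many sign patterns, and it does not apply when $\lambda\le1$. Both
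difficulties are resolved by studying the maximizers of $J$.

\subsection{Existence and Optimality Conditions}
\begin{lemma}\label{Lem_exist}
For $x\in\cS$, $J(Mx)\to E_a(x)$ as $M\to\infty$. Consequently,
$\Lambda(a)\ge\ell(a)-L(a)$. If this inequality is strict, then $J$
attains its supremum on $\cS$.
\end{lemma}
\begin{proof}
The limit follows from
$J(Mx)=\norm{Mx+a}_2\,(\Phi(x)-\Phi(x+a/M))$, and
Proposition~\ref{Prop_local} gives the inequality. The estimates
\[
 \norm{x+a}_2\le\norm x_2+\frac{2\ip xa+\norm a_2^2}{2\norm x_2},\qquad
 \norm{x+a}_1\ge\norm x_1+\ip\sigma a+\norm{a_{S^c}}_1
\]
show that $J(x)\le E_a(x)+\sqrt s\norm a_2^2/(2\norm x_2)$. If
$\Lambda(a)>\ell(a)-L(a)$, a maximizing sequence is therefore bounded.
Any nonzero cluster point is a maximizer. If the sequence tends to
zero, then $\Lambda(a)\le\sqrt s\norm a_2-\norm a_1$. By convexity of
the Euclidean norm, the mean of $J$ at the two points
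$\pm a_s(\mathbf1_s,0)$ is at least this number. One of these points is
then a maximizer.
\end{proof}

For the rest of the section, let $x$ maximize $J$ on $\cS$, and put
\begin{gather*}
 y=x+a,\quad p=|x|,\quad q=|y|,\quad \omega=\Phi(x),\quad W=\omega^2,
 \quad\lambda=\norm y_2/\norm x_2,\\
 P=\{i:x_i>0\},\qquad Q=\{i:x_i<0\},\qquad S=P\cup Q.
\end{gather*}
Since $N>s$, the vector $y$ has a nonzero entry outside $S$. After
multiplying $x$ and $a$ by the same positive number, it may be assumed
that
\[
 \norm x_1=\norm x_2^2=W,\qquad \norm y_2=\lambda\omega.
\]
Competing signals will be estimated by two elementary inequalities:
\begin{align}
 \Phi(x')^2&\ge2\norm{x'}_1-\norm{x'}_2^2 &&(x'\ne0),\label{Eq_a}\\
 \norm r_2&\ge\frac{\ip qr}{\lambda\omega}
 =\lambda\omega+\frac{\ip q{r-q}}{\lambda\omega}
 &&(r\in\R^n_+).\label{Eq_b}
\end{align}
The first is strict unless $\norm{x'}_1=\norm{x'}_2^2$, and the second
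is strict unless $r$ is parallel to $q$. If $\Phi(x')=\omega$ and $r$
is a rearrangement of $|x'+a|$, then \eqref{Eq_b} gives
\begin{equation}\label{Eq_c}
 J(x')-J(x)\ge\sum_i(q_i/\lambda-1)(r_i-q_i),
\end{equation}
again strictly unless $r$ is parallel to $q$.

\begin{lemma}\label{Lem_first}
The maximizer has the following properties.
\begin{itemize}
\item[(i)] $|S|=s$, and $a_i>0$ for $i\in S$. Moreover, $a_i\ge a_k$
whenever $i\in P$ and $k\notin S$.
\item[(ii)] $q_i>\lambda$ for $i\in P$, and $q_i<\lambda$ for $i\in Q$.
\item[(iii)] If $i\in S$, $q_i>0$, and $\varepsilon_i=\sgn(x_iy_i)$,
then $\lambda(p_i-1)=\varepsilon_i(q_i/\lambda-1)$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Moving a positive entry of $x$ from $i$ to $k\notin S$ preserves
$\Phi(x)$ and $\norm y_1$, and changes $\norm y_2^2$ by
$2p_i(a_k-a_i)$. Thus $a_i\ge a_k$. Now choose $k\notin S$ with
$a_k>0$. If $a_i=0$ for some $i\in S$, then $x_i$ can be made positive
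without changing $J$, contradicting what was just proved. If $|S|<s$,
the coordinate $x_k$ can be varied within $\cS$. The quantities
$\norm x_2$, $\norm y_1$, and $\norm y_2$ are differentiable in $x_k$
at zero. The derivatives of $J$ in the two opposite directions
therefore sum to $2\lambda>0$, which contradicts maximality.

(ii) Reversing the sign of $x_i$ strictly decreases $q_i$ if $i\in P$,
and strictly increases it if $i\in Q$. The entry $q_k>0$ is unchanged,
so \eqref{Eq_c} is strict. Its left side is nonpositive, and the claim
follows.

(iii) The derivatives of $\Phi(x)$, $\norm y_2$, and $\norm y_1$ with
respect to $p_i$ are $(1-p_i)/\omega$,
$\varepsilon_iq_i/(\lambda\omega)$, and $\varepsilon_i$. The assertion
is the equation $\partial J/\partial p_i=0$.
\end{proof}

\subsection{Sign Patterns of Maximizers}
\begin{theorem}\label{Th_structure}
After a permutation of coordinates that leaves $a$ unchanged, the
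following statements hold.
\begin{itemize}
\item[(i)] If $\lambda>1$, then $\sgn(x)\in\Sigma$.
\item[(ii)] If $\lambda\le1$, then $x=-a_I$ for a window $I$.
\end{itemize}
\end{theorem}
\begin{proof}[Proof of (i)]
Let $Q'=\{i\in Q:p_i>a_i\}$. For $i\in P\cup Q'$ one has
$\varepsilon_i=1$. With $u=q_i/\lambda$, Lemma~\ref{Lem_first}(iii)
gives
\begin{equation}\label{Eq_foc}
 p_i=1+\frac{u-1}\lambda,\qquad
 q_i-p_i=\lambda-1+(u-1)\Bigl(\lambda-\frac1\lambda\Bigr).
\end{equation}
Since $u>1$ on $P$ and $0<u<1$ on $Q'$,
\begin{equation}\label{Eq_sizes}
 p_i>1,\quad a_i>\lambda-1\quad(i\in P);\qquad
 a_i<1-1/\lambda<\lambda-1\quad(i\in Q').
\end{equation}
Set $b^*=\lambda(\lambda+1)/(\lambda^2+1)$, so that
$1<b^*<\min\{\lambda,2\}$.

\smallskip
\emph{Step 1. Let $i\in Q$ and $k\notin S$. If $a_k\le b^*$, then
$a_k\le a_i$. If $a_k>b^*$, then $a_k\ge a_i$.}

Write $c=a_i$ and $b=a_k$. Suppose, to the contrary, that
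\begin{equation}\label{Eq_contrary}
 c<b\le b^*\qquad\text{or}\qquad c>b>b^*.
\end{equation}
First consider moving the entry $-p_i$ from $i$ to $k$. If
$c<b\le p_i$, this replaces the pair $(p_i-c,b)$ in $q$ by
$(p_i-b,c)$. Both entries were below $\lambda$ and both decrease, so
$J$ increases by \eqref{Eq_c}. If $c>b\ge p_i$, the pair $(c-p_i,b)$
becomes $(c,b-p_i)$. Its sum is unchanged and its sum of squares grows
by $2p_i(c-b)$, so $J$ again increases.

In the remaining cases, $b\ne p_i$ and $(b-p_i)(b^*-b)\ge0$. Also
$|1-b|<\omega$, because $0<b<2$ or $1<b<p_i\le\omega$. Obtain $x'$ from
$x$ by setting $x_i'=0$ and $x_k'=-b$. With
$\gamma_0=(1-b)(b-p_i)$, inequality \eqref{Eq_a} gives
\[
 \Phi(x')^2\ge W+2\gamma_0+(b-p_i)^2>(\omega+\gamma_0/\omega)^2.
\]
Put $\gamma=\gamma_0$ if $b\ge1$. If $b<1$, then $p_i<b$ and
$\gamma_0>0$; in this case put $\gamma=0$. In both cases,
\begin{equation}\label{Eq_omega}
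 \Phi(x')>\omega+\gamma/\omega.
\end{equation}
Passing to $x'$ replaces the pair $(q_i,b)$ in $q$ by $(0,c)$, up to
order. Define $r$ as follows.
\begin{itemize}
\item If $p_i\le c$, then $c=p_i+q_i$. Let $r$ be $q$ with this pair
replaced by $(q_i,p_i)$.
\item If $p_i>c$, then $c<1$ by \eqref{Eq_sizes}. The first alternative
in \eqref{Eq_contrary} therefore holds, and $c<p_i<b<\lambda$. Let $r$
be $q$ with this pair replaced by $(0,c)$.
\end{itemize}
In both cases, $\norm{x'+a}_1=\norm r_1$ and
$\norm{x'+a}_2\ge\norm r_2$. The number $\beta=\ip q{r-q}$ has the sign
of $p_i-b$, so $\beta\gamma\ge0$. Moreover,
\[
 \beta/\lambda-(\norm r_1-\norm q_1)\ge(b-p_i)(1-b/\lambda).
\]
Indeed, the difference of the two sides is zero in the first case and
$q_i(2-(b+q_i)/\lambda)>0$ in the second. Since $\ip qr>0$,
multiplying \eqref{Eq_b} by \eqref{Eq_omega} now yields
\[
 J(x')-J(x)>\lambda\gamma+(b-p_i)(1-b/\lambda).
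\]
The right side is positive if $b<1$. If $b\ge1$, it equals
$(\lambda+1/\lambda)(b-p_i)(b^*-b)\ge0$. This contradicts maximality.

\smallskip
\emph{Step 2. If $i\in P$, $q_i\ge2$, and $k\in Q$, then $a_i\ge a_k$.}

Suppose that $a_k>a_i$. By \eqref{Eq_sizes}, $k\notin Q'$, so
$p_k\le a_k$. If $p_k\le a_i$, exchanging $x_i$ and $x_k$ preserves
$\Phi(x)$ and $\norm y_1$, and increases $\norm y_2^2$ by
$2(p_i+p_k)(a_k-a_i)$. Hence $\delta:=p_k-a_i>0$. Set $x_i'=-a_i$ and
$x_k'=q_i-p_k$, leaving the other entries unchanged. The pair
$(q_i,q_k)$ becomes $(0,q_i+q_k)$, so $\norm y_1$ is preserved and
$\norm y_2$ does not decrease. Furthermore,
\[
 \norm{x'}_1\ge W-2\delta>W-2q_i\delta=\norm{x'}_2^2.
\]
By \eqref{Eq_a}, $\Phi(x')^2>W+2\delta(q_i-2)\ge W$. Thus
$J(x')>J(x)$, a contradiction.

\smallskip
\emph{Step 3. If $q_i<2$ for some $i\in P$, then $|P|=1$.}

Suppose that $|P|\ge2$, and choose $i\in P$ with $q_i=\lambda u$
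minimal. Then $\lambda u<2$, and $\norm y_2^2\ge2q_i^2$ gives
$W\ge2u^2$. Obtain $x'$ by replacing $x_i$ with $-a_i$. With
$\nu=p_i-a_i=2p_i-q_i$, one has $\norm{x'}_1=W-\nu$ and
$\norm{x'}_2^2=W-\nu q_i$. Hence
\[
 J(x')-J(x)=\lambda\left[(W-\nu)\sqrt{\frac{W-u^2}{W-\nu q_i}}-(W-u)\right].
\]
From \eqref{Eq_foc}, $u>1$, and $\lambda u<2$, it follows that
\begin{align*}
 \xi&:=u-\nu=(\lambda-1)\bigl(u+2(u-1)/\lambda\bigr)>(\lambda-1)u^2,\\
 \zeta&:=u^2-\nu q_i=(\lambda-1)u(u+\lambda u-2)<(\lambda-1)u^2.
\end{align*}
Consequently,
\[
 \Bigl(\frac{W-\nu}{W-u}\Bigr)^2>1+\frac{2\xi}W
 \ge1+\frac\xi{W-u^2}>1+\frac\zeta{W-u^2}=\frac{W-\nu q_i}{W-u^2}.
\]
Thus $J(x')>J(x)$, a contradiction.

\smallskip
To conclude, suppose first that $q_i\ge2$ for all $i\in P$, which
includes the case $P=\emptyset$. Consider the four sets
\[
 P,\qquad\{k\notin S:a_k>b^*\},\qquad Q,\qquad\{k\notin S:a_k\le b^*\}.
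\]
By Lemma~\ref{Lem_first}(i) and Steps 1 and 2, the entries of $a$ on
each set are at least those on every later set. This gives the first
pattern in \eqref{Eq_patterns}. Otherwise $P=\{i\}$ by Step 3, and
$a_i=q_i-p_i<1$. Every $k\notin S$ then has $a_k\le a_i<b^*$. By
Step 1, $S$ carries $s$ largest entries of $a$, which gives the second
pattern.
\end{proof}

\begin{proof}[Proof of (ii)]
The first claim is that $y_S=0$. Suppose that $i\in S$ and
$u=q_i/\lambda>0$. If $i\in P$, Lemma~\ref{Lem_first} gives $u>1$ and
$p_i=1+(u-1)/\lambda\ge u\ge q_i$, contradicting $q_i=p_i+a_i$. Hence
$i\in Q$ and $u<1$. The second derivatives of $\Phi(x)$ and
$\norm y_2$ with respect to $p_i$ are $(3p_i^2-2p_i-W)/\omega^3$ and
$(W-u^2)/(\lambda\omega^3)$. Substituting
$1-p_i=\varepsilon_i(1-u)/\lambda$ gives
\begin{align*}
 W\frac{\partial^2J}{\partial p_i^2}
 &=\lambda(3p_i^2-2p_i-W)+2\varepsilon_i(1-p_i)u+\frac{W-u^2}\lambda\\
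 &=(W-1)\Bigl(\frac1\lambda-\lambda\Bigr)
 +4(1-u)\Bigl(\frac1\lambda-\varepsilon_i\Bigr).
\end{align*}
This is positive, contrary to maximality, unless
$\lambda=\varepsilon_i=1$. In that case Lemma~\ref{Lem_first}(iii)
gives $p_i=q_i$, whereas $p_i-q_i=a_i>0$. Thus $x=-a_S$.

It remains to exclude entries $\alpha<b<c$ of $a$ such that $\alpha$
and $c$ occur in $S$ and $b$ occurs outside $S$. Suppose that they
exist, and put
\[
 X_1=\norm{a_S}_1,\quad X_2=\norm{a_S}_2^2,\quad
 Y_2=\norm{a_{S^c}}_2^2=\lambda^2X_2,\quad
 Z=X_1-\alpha,\quad e=(1-\lambda)X_1.
\]
Then $Z\ge c$, $e\ge0$, and $J(x)=2X_1-e-\norm a_1$. By
Lemma~\ref{Lem_exist} and the rearrangement inequality,
\[
 J(x)\ge\ell_0(a)-L(a)=2\sum_{i<s}a_i+a_s-\norm a_1\ge2Z+b-\norm a_1.
\]
Therefore
\begin{equation}\label{Eq_e}
 2X_1-e\ge2Z+b,\qquad e\le2\alpha-b.
\end{equation}
For $h\in\{\alpha-b,c-b\}$, form $S'$ from $S$ by exchanging the entry
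$b+h$ for $b$. With $g=2bh+h^2$, the inequality $J(-a_{S'})\le J(x)$
reads
\[
 (X_1-h)\sqrt{(Y_2+g)/(X_2-g)}\le\lambda X_1+h.
\]
Squaring and expanding gives $hB(h)\le0$, where
\[
 B(h)=(2b+h)\bigl[(X_1-h)^2+(\lambda X_1+h)^2\bigr]
 -(1+\lambda)X_2\bigl(2\lambda X_1+(1-\lambda)h\bigr).
\]
Thus $B(\alpha-b)\ge0\ge B(c-b)$. On the other hand, with $D=e-2h$,
\[
 B'(h)=\tfrac12(2X_1-e)^2+\tfrac32D^2-(4b+e)D-X_2+Y_2.
\]
For $h\ge\alpha-b$, \eqref{Eq_e} gives $D\le b$, and the quadratic in
$D$ is decreasing on this range. Using \eqref{Eq_e},
$X_2\le Z^2+\alpha^2$, and $Y_2\ge b^2$, one obtains
\begin{align*}
 B'(h)&\ge\tfrac12(2Z+b)^2-\tfrac52b^2-(2\alpha-b)b-Z^2-\alpha^2+b^2\\
 &=(Z-\alpha)(Z+\alpha+2b)>0.
\end{align*}
So $B(\alpha-b)<B(c-b)$, a contradiction.
\end{proof}

\section{Uniform Exact Recovery}\label{Sec_uniform}
The preceding results are now applied to every null-space vector.

\subsection{Uniform Local Exact Recovery}
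\begin{theorem}\label{Th_local}
The matrix $A$ provides uniform local exact recovery of order $s$ if
and only if the profile $a$ of every nonzero $d\in\ker(A)$ satisfies
$N>s$ and
\[
 \sum_{i>s}a_i\ge\ell_j(a)\qquad(0\le j\le s),
\]
with strict inequality for $j=j^*$.
\end{theorem}
\begin{proof}
By Lemma~\ref{Lem_reduction}, recovery means that $N>s$ and $E_a<0$ on
$\cS$ for every such profile. The latter holds exactly when $\sup E_a$
is negative, or is zero and not attained.
Proposition~\ref{Prop_local} turns this into the stated inequalities.
\end{proof}

\begin{remark}
The first condition in \eqref{Eq_old} comes from bounding each
$|w_i-1|$ by $c_s$ separately. The loss can be large. If $\ker(A)$ is
spanned by $\mathbf1_n$, that condition requires $n>(1+c_s)s$, which is
of order $s^{3/2}$. For this profile, $\ell_0=s-1$, $\ell_j=s-j$ for
$j\ge1$, and $j^*=s$. Uniform local recovery therefore holds exactly
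when $n\ge2s-1$.
\end{remark}

\subsection{Uniform Global Exact Recovery}
The following theorem is the main result.

\begin{theorem}\label{Th_global}
The matrix $A$ provides uniform global exact recovery of order $s$ if
and only if the profile $a$ of every nonzero $d\in\ker(A)$ satisfies
$N>s$ and the following two conditions:
\begin{itemize}
\item[(G1)] $\Phi(a_{I^c})>\Phi(a_I)$ for every window $I$.
\item[(G2)] For every pattern $\sigma$ in \eqref{Eq_patterns} and every
$\lambda>1$, there is $t>0$ such that
\[
 \sum_{i:\,\sigma_i\ne0}\psi_{\lambda,t}\bigl(|t+\lambda\sigma_ia_i|\bigr)
 <\sum_{i:\,\sigma_i=0}a_i(2t-a_i).
\]
\end{itemize}
\end{theorem}
\begin{proof}
By Lemma~\ref{Lem_reduction}, it suffices to show, for $N>s$, that
$J_a<0$ on $\cS$ if and only if (G1) and (G2) hold.

Suppose that $J_a<0$ on $\cS$. Taking $x=-a_I$ gives (G1). In the
problem of Lemma~\ref{Lem_dual}, the objective equals $-\norm a_1<0$ at
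zero, and it is at most $J_a(x)<0$ at every other feasible point. The
feasible set is compact, so $\mu<0$. This gives (G2).

Conversely, assume (G1) and (G2). By \eqref{Eq_lambda} and
Lemma~\ref{Lem_dual},
\begin{equation}\label{Eq_good}
 J_a(x)<0\quad\text{whenever}\quad
 \sgn(x)\in\Sigma\ \text{ and }\ \norm{x+a}_2>\norm x_2.
\end{equation}
If $\ell(a)>L(a)$, Proposition~\ref{Prop_local} provides $x$ with
$\sgn(x)\in\Sigma$, $\ip xa>0$, and $E_a(x)>0$. By
Lemma~\ref{Lem_exist}, a large multiple of $x$ violates
\eqref{Eq_good}. Hence $\ell(a)\le L(a)$.

Suppose that $J_a$ takes a nonnegative value. Then it has a maximizer.
This is immediate if $\Lambda(a)=0$, and it follows from
Lemma~\ref{Lem_exist} if $\Lambda(a)>0$. By
Theorem~\ref{Th_structure}, the maximizer contradicts \eqref{Eq_good}
if $\lambda>1$, and contradicts (G1) if $\lambda\le1$.
\end{proof}

\begin{remark}
The criterion extends to complex and block-sparse signals. Let
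$\norm\cdot_1$ denote the sum of the Euclidean norms of $n$ blocks, and
let $a$ list the block norms of $d$. If $x$ has block norms $p$, those
of $x+d$ lie in the box $\prod_i[\,|a_i-p_i|,\,a_i+p_i]$. On this box,
$r\mapsto\Phi(p)\norm r_2-\norm r_1$ is convex, so it is maximized at a
vertex. The vertices are realized by taking each block of $x$ to be
real-collinear with that of $d$. Thus $J_d<0$ on all nonzero block
$s$-sparse signals if and only if the sorted block norms satisfy $N>s$,
(G1), and (G2).
\end{remark}

Neither of the two conditions can be omitted.

\begin{example}
Let $s=15$ and $a=\mathbf1_{31}$. Then (G1) holds, as do the
inequalities of Theorem~\ref{Th_local}. However,
$x=(3,-\mathbf1_{14},0)$ has $\Phi(x+a)^2=400/32<289/23=\Phi(x)^2$, so
(G2) fails.

Let $s=2$ and $a=\mathbf1_4$. Then (G1) fails. If $\sigma$ has no
positive entry or $\lambda>\sqrt2$, then $t=1$ makes both summands on
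the left of \eqref{Eq_dual} smaller than one, while the right side is
two. Otherwise, take $t=\lambda/(\lambda-1)>2$. The left side is then
at most $t\lambda(3-\lambda)\le9t/4<4t-2$. Thus (G2) holds.
\end{example}

Every uniform sufficient condition recalled in the introduction implies
the $\ell_1$ NSP. Theorem~\ref{Th_global} also certifies matrices
without this property.

\begin{example}\label{Ex_beyond}
Let $s=2$, and let $\ker(A)$ be spanned by $a=(3,1,1,1,1)$. The NSP
fails because $3+1>1+1+1$. Condition (G1) holds, since
$\Phi(a_{I^c})^2\ge25/11>2$ for every window.

For $t=2$, the right side of \eqref{Eq_dual} equals $9$ for every
pattern. A summand with $\sigma_ia_i\in\{-1,-3\}$ is at most $4$. The
summands with $\sigma_ia_i=1$ and $\sigma_ia_i=3$ equal
$(\lambda-2)^2/(\lambda^2-1)$ and $(\lambda+2)^2/(\lambda^2-1)$. They
are at most $4$ for $\lambda\ge5/4$ and for $\lambda\ge3$,
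respectively. Only two cases remain.

If $\sigma_1=1$ and $\lambda<3$, take $t=3\lambda/(\lambda-1)$. The
first summand vanishes, and the other is at most
\[
 \frac{16\lambda^2}{\lambda^2-1}
 <\frac{15\lambda^2+18\lambda+3}{\lambda^2-1}=6t-3.
\]
If $\sigma=(-,+,0,0,0)$ and $\lambda<5/4$, take
$t=\lambda/(\lambda-1)$. The second summand vanishes, and
$0\le t-3\lambda\le t/\lambda$. The first summand is therefore
$6t+6\lambda-9\lambda^2<6t-3$.

In both cases $6t-3$ is the right side of \eqref{Eq_dual}. Hence (G2)
holds, and $A$ provides uniform global exact recovery of order two.
\end{example}

\subsection{Stability and Verification}
A strict form of the local inequalities is exactly what separates
exact recovery from uniformly robust recovery.

\begin{proposition}\label{Prop_stable}
The following statements are equivalent:
\begin{itemize}
\item[(i)] The profile of every nonzero $d\in\ker(A)$ satisfies $N>s$,
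(G1), (G2), and $L(a)>\ell(a)$.
\item[(ii)] There is $\eta>0$ such that
$\norm y_1-\Phi(x)\norm y_2\ge\eta\norm{y-x}_2$ whenever $x\in\cS$ and
$Ay=Ax$.
\item[(iii)] There is $C>0$ such that $\norm{y-x}_2\le C\norm{Ay-Ax}_2$
whenever $x\in\cS$ and $\norm y_1\le\Phi(x)\norm y_2$.
\end{itemize}
\end{proposition}
\begin{proof}
For each $x\in\cS$, the map $d\mapsto J_d(x)$ vanishes at zero and is
$2\sqrt n$-Lipschitz. Thus $\Lambda(d)=\sup_{\cS}J_d$ is finite and
continuous. It is also positively homogeneous.

\emph{(i) $\Longrightarrow$ (ii).} If $\Lambda(d)\ge0$ for a nonzero
$d\in\ker(A)$, the supremum is attained by Lemma~\ref{Lem_exist}. This
contradicts Theorem~\ref{Th_global} and Lemma~\ref{Lem_reduction}. By
compactness, $\Lambda(d)\le-\eta\norm d_2$ on $\ker(A)$ for some
$\eta>0$, which is (ii).

\emph{(ii) $\Longrightarrow$ (iii).} Write $y-x=d+h$ with
$d\in\ker(A)$ and $h\perp\ker(A)$. Then
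$0\le J_{d+h}(x)\le-\eta\norm d_2+2\sqrt n\norm h_2$. Since $A$ is
injective on $\ker(A)^\perp$, $\norm h_2$ is at most a constant times
$\norm{Ay-Ax}_2$.

\emph{(iii) $\Longrightarrow$ (i).} Let $0\ne d\in\ker(A)$. By (iii),
$J_d<0$ on $\cS$, so its profile satisfies $N>s$, (G1), and (G2).
Suppose that $L(a)\le\ell(a)$. Obtain $d^\epsilon$ by multiplying all
but $s$ largest entries of $d$ in magnitude by $1-\epsilon$, where
$0<\epsilon<1$. This decreases $L$ strictly and preserves $\ell$, so
$\Lambda(d^\epsilon)>0$ by Lemma~\ref{Lem_exist}. Then (iii) gives
$\norm{d^\epsilon}_2\le C\norm{Ad^\epsilon}_2$. Letting
$\epsilon\downarrow0$ yields $d=0$, a contradiction.
\end{proof}

In contrast to the local estimate in \cite[Corollary 4.4]{LL}, the
growth bound (ii) holds on the whole feasible set. Statement (iii)
covers noisy data: if $x\in\cS$ and $\norm{Ax-f}_2\le\epsilon$, every
minimizer of $\Phi(y)$ subject to $\norm{Ay-f}_2\le\epsilon$ lies
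within $2C\epsilon$ of $x$. In Example~\ref{Ex_beyond},
$L(a)=\ell_0(a)=3$. Uniform global exact recovery therefore does not
imply (ii) or (iii).

Liu and Lin test local recovery of one given signal in polynomial time
\cite[Remark 3.8]{LL}. For bounded nullity, the present criteria test
all $s$-sparse signals at once, both locally and globally.

\begin{corollary}\label{Cor_poly}
Fix $k$. Given $s$ and a rational matrix $A$ with $\dim\ker(A)\le k$,
uniform local and uniform global exact recovery of order $s$ can be
decided in time polynomial in the input length.
\end{corollary}
\begin{proof}
The following facts are used \cite{Ren,BPR}. For a fixed number of real
variables, the realizable sign conditions of a family of integer
polynomials of bounded degree can be listed in polynomial time.
Prenex first-order sentences built from such polynomials can also be
decided in polynomial time.

Parametrize $\ker(A)$ rationally by a vector $z$ of at most $k$
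variables, and list the sign conditions of the linear forms $d_i$ and
$d_i\pm d_j$. On each of them, $N$ is constant and $a$ is linear in
$z$. After squaring, (G1) consists of fewer than $n$ quartic
inequalities. For each of the at most $(s+1)n$ patterns, the formulas
for the summands in \eqref{Eq_dual} are determined by the signs of
$O(s)$ polynomials of bounded degree in $(z,\lambda,t)$. Listing these
sign conditions and clearing the denominator $\lambda^2-1$ expresses
\eqref{Eq_dual} as a Boolean formula of polynomial size. Thus
Theorem~\ref{Th_global} reduces to polynomially many sentences in at
most $k+2$ variables. Theorem~\ref{Th_local} is treated in the same
way, since $j^*$ is determined by the signs of the quadratics
$a_i^2-\rho^2$.
\end{proof}

\section*{Conclusions}
Uniform local recovery, uniform global recovery, and uniform robustness
of $\ell_1/\ell_2$ minimization have each been characterized through
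the sorted magnitudes of the null-space vectors. The characterizations
rest on exchange arguments that leave only $O(sn)$ sign patterns for a
worst signal. As with the $\ell_1$ NSP, the conditions must hold on the
whole null space, and efficient verification is established here only
for bounded nullity. The family \eqref{Eq_patterns} is not claimed to
be the smallest one for which Theorem~\ref{Th_global} holds.

\end{document}
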